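\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\hg}{\hat{\mathbf{g}}}
\newcommand{\hH}{\hat{\mathbf{H}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\pa}{\mathrm{pa}}

\begin{document}
\title{The Upload Complexity of Distributed Policy Optimization with Heterogeneous Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many uploads a group of reinforcement learners must make before a central controller can find a policy whose squared gradient norm is at most $\epsilon$. Let $w_1\ge\dots\ge w_M$ be the learners' shares of the total loss range, and let $h_m=mw_m^2/\epsilon$. Up to logarithmic factors, the minimax number of uploads is $\epsilon^{-1/2}\sum_m\min\{h_m,h_m^{1/(2p)}\}$. Here $p=1$ under the usual assumptions on the policy, and $p=2$ under a third-order condition that linear Gaussian and softmax policies meet with dimension-free constants. Two results are proved: i) a randomized lazy aggregation method attains this number with messages the size of one gradient; and ii) unless a polylogarithmic number of learners hold over half of the loss range, no protocol does better, whatever the learners compute, whatever they send, and however they signal through silence. For $M\le1/\epsilon$ equal learners and $p=2$, the optimal number is $(M/\epsilon)^{3/4}$, compared with $M/\epsilon$ for policy gradient and its lazily aggregated variant.
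\end{abstract}

\section{Introduction}
In reinforcement learning (RL), a learner improves a policy using the trajectories that the policy generates in a Markov decision process (MDP). Many tasks are shared by several learners. In multi-agent RL they act in one environment but have different losses. In parallel RL each runs its own copy of the environment from its own initial states. In both cases a central controller seeks one policy for the sum of the losses, and it learns about these losses only through uploads.

Chen, Zhang, Giannakis and Ba\c{s}ar \cite{lapg} proposed to count these uploads and to skip the uninformative ones. With $M$ learners, policy gradient (PG) uses $\cO(M/\epsilon)$ uploads to bring the squared gradient norm below $\epsilon$. Their lazily aggregated policy gradient (LAPG) method saves up to a factor $M$ when the loss ranges are very unequal. Its guarantee gives no saving for equal learners, and it always scales as $1/\epsilon$. The underlying question is therefore left open: \emph{how many uploads are necessary, and how does this number depend on heterogeneity?} Oracle lower bounds do not answer it. A learner decides for itself when to speak, its silence is informative, and its message can be any function of its MDP.

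\subsection{Our contributions}
We answer the question with one formula, $\UU_p(\epsilon)$ in \eqref{eq.U}.

\emph{i) A method.} Lazily Aggregated Models for Policy optimization (LAMP) uses $\tilde\cO(\UU_p(\epsilon))$ uploads of $d+1$ numbers each, where $d$ is the number of policy parameters. It is model-free, and it allows private dynamics, initial states and losses. For linear Gaussian and softmax policies it improves the exponents of both $M$ and $1/\epsilon$, with no dependence on $d$. Its iteration and trajectory counts for these policies are also of lower order than those of LAPG.

\emph{ii) A lower bound for all protocols.} Every event-triggered protocol needs $\tilde\Omega(\UU_p(\epsilon))$ uploads, provided that no very small group of learners dominates. This holds even when learners know their MDPs exactly, have unlimited computing power, overhear all uploads, and send arbitrary messages of polynomial length. The hard instances are parallel RL problems that satisfy the assumptions of \cite{lapg}. This is the main result of the paper.

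\subsection{Related work}
\textbf{Distributed RL.} Communication-efficient policy optimization after \cite{lapg} includes federated natural PG \cite{fednpg} and asynchronous PG \cite{tyurinpg}. The lower bound in \cite{tyurinpg} concerns generic smooth functions and is not established for MDPs. Communication lower bounds for tabular Q-learning with intermittent averaging appear in \cite{salgia}. Policy Hessians were used for variance reduction in \cite{hapg}.

\textbf{Communication-efficient learning.} Lazy aggregation comes from \cite{lag}. It was reanalyzed in \cite{3pc}, which notes the difficulty of bounding how often its trigger fires. Treating learners as components of a finite sum, variance reduction \cite{spider,page} with importance sampling \cite{sampling} gives $\cO(M+\sqrt M/\epsilon)$ uploads. Taylor control variates \cite{zhougu} give $\tilde\cO(M+(M/\epsilon)^{3/4})$ oracle calls, but a call then returns a full $d\times d$ Hessian. For a single function whose Hessian is Lipschitz and bounded in trace norm, \cite{liu} obtains $\tilde\cO(\epsilon^{-5/6})$ gradient calls in our convention. LAMP combines Taylor control variates with other known devices: norm-based client sampling \cite{ocs}, unbiased spectral sparsification \cite{atomo}, compression of Hessian differences \cite{fednl}, and binary-tree aggregation \cite{dwork}. The benefit of randomized triggers is familiar from distributed counting \cite{hyz}.

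\textbf{Lower bounds.} Round lower bounds for convex problems are proved in \cite{as15}, mainly under structural restrictions on the algorithm. Bit lower bounds are proved in \cite{korhonen}. Closest to our work are \cite{peng,wu}. They hide each link of a chain \cite{carmon} in many weakly biased signs, and they obtain tight oracle bounds for finite sums with equal components. For $M\le 1/\epsilon$ equal learners our exponents agree with theirs, and we use their weak-bias idea. Their arguments restrict what a query reveals, and their hard functions are unbounded and have polynomial dimension. We need bounded losses and learners that see their whole input. For this we use ideas from hide-and-seek problems \cite{shamir}, pointer chasing \cite{nw}, and pebbling, which was applied to discrete local search in \cite{bdn}.

\vspace{0.1cm}
\noindent\textbf{Notation.} The Euclidean or spectral norm is $\|\cdot\|$, the trace norm is $\|\cdot\|_*$, and the Frobenius norm is $\|\cdot\|_F$. A tilde on $\cO$ or $\Omega$ hides logarithmic factors. Logarithms are natural unless a base is shown. Throughout, $\epsilon,\delta\in(0,1)$ and $\eta:=\sqrt\epsilon$.

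\section{Distributed Reinforcement Learning}
This section states the problem and the communication model.

\subsection{Problem statement}
Learner $m\in\cM:=\{1,\dots,M\}$ has an MDP $(\mathcal S,\mathcal A,\mathcal P_m,\gamma,\rho_m,\ell_m)$. The state and action spaces, the discount $\gamma\in(0,1)$ and the policy class $\pi(a|s;\bt)$, $\bt\in\mathbb R^d$, are public. The transition kernel $\mathcal P_m$, the initial distribution $\rho_m$ and the loss $\ell_m$ are private. The objective is
\begin{equation}
\cL(\bt):=\sum_{m\in\cM}\cL_m(\bt),\qquad
\cL_m(\bt):=\E\Big[\sum_{t\ge0}\gamma^t\ell_m(s_t,a_t)\Big],
\end{equation}
where the trajectory follows $\pi(\cdot|\cdot\,;\bt)$ in the MDP of learner $m$. Multi-agent RL has common $\mathcal P_m$ and $\rho_m$, while parallel RL has common $\mathcal P_m$. A point is \emph{$\epsilon$-stationary} if $\|\nabla\cL(\bt)\|^2\le\epsilon$.

The losses have public bounds $\bar\ell_1\ge\dots\ge\bar\ell_M>0$. Put $w_m:=\bar\ell_m/\sum_i\bar\ell_i$, and note that $w_m\le1/m$. The number $w_m^2$ is the task hardness defined in \cite{lapg}. For $p\in\{1,2\}$, let
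\begin{equation}\label{eq.U}
\UU_p(\epsilon):=\frac1{\sqrt\epsilon}\sum_{m=1}^M\min\big\{h_m,\;h_m^{1/(2p)}\big\},
\qquad h_m:=\frac{m\,w_m^2}{\epsilon}.
\end{equation}

\subsection{Event-triggered protocols}
A \emph{$B$-bit protocol} runs for at most $2^B$ slots. In each slot the controller names a learner, which either stays silent or uploads a string of $B$ bits. All parties see the whole history and a shared random string. The controller's choices and its output $\bt$ are functions of these. The response of a learner may also depend on its own MDP in any way. The cost is the number of uploads. Silence, broadcasts, trajectories and computation are free.

A round in which all learners test a trigger is simulated by $M$ slots. The model thus includes finite-precision versions of PG, LAPG, local training, client sampling and Newton-type methods.

\section{Lazily Aggregated Models for Policy Optimization}
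LAPG replaces a skipped gradient by an old one, and the resulting errors may add up across learners. LAMP randomizes the trigger so that these errors have mean zero. For $p=2$ it also extrapolates old gradients with a lazily aggregated Hessian. We describe the case $p=2$. For $p=1$, all Hessian terms are set to zero. The units of $\cL$ and $\bt$ are fixed in \eqref{eq.units} below.

\textbf{Trigger.} Given a vector $\bx$ and a threshold $\nu$, a learner uploads $\bx/\varpi$ with probability
\begin{equation}\label{eq.trigger}
\varpi:=\min\{1,\|\bx\|/\nu\},
\end{equation}
and otherwise stays silent. Let $Q_\nu(\bx)$ be the received vector, with silence read as zero. For a symmetric matrix $\mathbf X=\sum_i\lambda_i\mathbf u_i\mathbf u_i^\top$, the rule is applied independently to each term of the eigendecomposition, and $Q_\nu(\mathbf X)$ is the sum of the received terms. Each upload has at most $d+1$ numbers. The expected number of uploads is at most $\|\mathbf X\|_*/\nu$.

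\textbf{Parameters.} Let $C_0$ be a large absolute constant. Choose $\tau\in(0,1)$ with $C_0\tau\Lambda^3=\eta$, where $\Lambda:=\log(eM/(\tau\delta))$. Such a $\tau$ exists by continuity, and $\Lambda=\cO(\log(eM/(\epsilon\delta)))$. Set
\begin{equation}\label{eq.par}
r:=\tau^{1/p},\qquad K:=\Big\lfloor\frac8{\eta r}\Big\rfloor+1,\qquad
\tau_m:=\min\Big\{\tau,\;\max\Big\{\frac{\tau}{\sqrt m},\frac{\tau^2}{mw_m}\Big\}\Big\}.
\end{equation}
The refresh period $D_m$ is the largest power of two with $D_mr\le\min\{1,(\tau_m/w_m)^{1/p}\}$. Since $\tau_m\ge\tau w_m$, we have $D_m\ge1$. The Hessian threshold is $\nu_m:=\tau_m/(D_mr)$.

\textbf{Innovations.} For $k\ge1$, let $b(k)$ be the largest power of two dividing $k$, and let $k^-:=k-b(k)$. Put $b(0):=\infty$, and omit terms indexed by $k^-$ when $k=0$. Define
\begin{align}
\boldsymbol\Delta_m^k&:=\nabla^2\cL_m(\bt^k)-\nabla^2\cL_m(\bt^{k^-}),\nonumber\\
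\boldsymbol\delta_m^k&:=\begin{cases}
\nabla\cL_m(\bt^k),&b(k)\ge D_m,\\
\nabla\cL_m(\bt^k)-\nabla\cL_m(\bt^{k^-})-\nabla^2\cL_m(\bt^{k^-})(\bt^k-\bt^{k^-}),&b(k)<D_m.
\end{cases}\label{eq.innov}
\end{align}
Steps will have length at most $r$, so Lemma \ref{lem.smooth} below gives
\begin{equation}\label{eq.balls}
\|\boldsymbol\Delta_m^k\|_*\le w_m\min\{2,b(k)r\},\qquad
\|\boldsymbol\delta_m^k\|\le\begin{cases}w_m,&b(k)\ge D_m,\\ w_m(b(k)r)^p,&b(k)<D_m.\end{cases}
\end{equation}
At each iterate, the learner estimates its derivatives from $N=\cO(\Lambda/\tau^2)$ fresh trajectories by the median of means (Appendix \ref{app.pre}). It substitutes the estimates in \eqref{eq.innov} and projects the results onto the balls \eqref{eq.balls}, in Frobenius or Euclidean distance. This gives $\tilde{\boldsymbol\Delta}_m^k$ and $\tilde{\boldsymbol\delta}_m^k$.

\textbf{Aggregation.} The controller keeps
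\begin{equation}\label{eq.rec}
\hH_m^k:=\hH_m^{k^-}+Q_{\nu_m}(\tilde{\boldsymbol\Delta}_m^k),\qquad
\hg_m^k:=Q_{\tau_m}(\tilde{\boldsymbol\delta}_m^k)+\begin{cases}
\mathbf 0,&b(k)\ge D_m,\\
\hg_m^{k^-}+\hH_m^{k^-}(\bt^k-\bt^{k^-}),&b(k)<D_m.\end{cases}
\end{equation}
With $\hg^k:=\sum_m\hg_m^k$ and $\hH^k:=\sum_m\hH_m^k$, it minimizes $\langle\hg^k,\bv\rangle+\frac12\bv^\top\hH^k\bv$ over $\|\bv\|\le r$. A minimizer $\bv^k$ has a multiplier $\mu_k\ge0$ such that \cite{more}
\begin{equation}\label{eq.tr}
(\hH^k+\mu_k\mathbf I)\bv^k=-\hg^k,\qquad \hH^k+\mu_k\mathbf I\succeq\mathbf 0,\qquad\mu_k(\|\bv^k\|-r)=0.
\end{equation}

\begin{algorithm}[t]
\caption{LAMP of order $p$}
\begin{algorithmic}[1]
\State \textbf{Input:} $\epsilon,\delta,\{w_m\}$ and $\bt^0$.
\For{$k=0,\dots,K-1$}
\State Controller \textbf{broadcasts} $\bt^k$.
\State Each learner \textbf{computes} $\tilde{\boldsymbol\delta}_m^k,\tilde{\boldsymbol\Delta}_m^k$ and \textbf{uploads} according to \eqref{eq.trigger}, with fresh coins.
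\State Controller \textbf{updates} \eqref{eq.rec}, solves \eqref{eq.tr}, and sets $\bt^{k+1}=\bt^k+\bv^k$.
\State \textbf{if} $\mu_kr\le\eta/2$ or $k=K-1$ \textbf{then return} $\bt^{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The first lemma says what accuracy the controller needs. The second says that the triggers provide it.

\begin{lemma}[descent]\label{lem.descent}
Suppose that
\begin{equation}\label{eq.acc}
\|\nabla\cL(\bt^k+\bv)-\hg^k-\hH^k\bv\|\le\eta/8\quad\text{for all }\|\bv\|\le r.
\end{equation}
If $\mu_kr\le\eta/2$, then $\bt^{k+1}$ is $\epsilon$-stationary. Otherwise $\cL(\bt^{k+1})\le\cL(\bt^k)-\eta r/8$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app.descent}.\end{IEEEproof}

\begin{lemma}[concentration]\label{lem.conc}
For an instance of order $p$, as defined in Section \ref{sec.main}, \eqref{eq.acc} holds at all executed iterations with probability at least $1-\delta$.
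\end{lemma}
\begin{IEEEproof}See Appendix \ref{app.conc}.\end{IEEEproof}

\begin{remark}[implementation]
The Hessian estimate uses the same trajectories as the gradient estimate. Uploads may be rounded to $\cO(\log(dM/\tau))$ bits per number, and the proof of Lemma \ref{lem.conc} covers this. Thus LAMP is a $B$-bit protocol with $B=\tilde\cO(d)$. For $p=2$, the saving in communication comes at the price of storing and factorizing $d\times d$ matrices.
\end{remark}

\section{Main Results}\label{sec.main}
We take $\pi$ to be a positive density, smooth in $\bt$, whose derivatives may be passed under expectations. The following conditions are required for all $s$ and $\bt$, with expectations over $a\sim\pi(\cdot|s;\bt)$.

\noindent\textbf{Assumption 1}: \emph{The losses satisfy $0\le\ell_m\le\bar\ell_m$.}

\noindent\textbf{Assumption 2}: \emph{$\E\|\nabla\pi/\pi\|^2\le G^2$ and $\E\|\nabla^2\pi/\pi\|\le G^2$.}

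\noindent\textbf{Assumption 3}: \emph{$\E\|\nabla^2\pi/\pi\|_*^2\le G^4$ and $\E\|\nabla^3\pi[\bv]/\pi\|_*\le G^3$ for every unit vector $\bv$.}

An instance has \emph{order $1$} if it satisfies Assumptions 1 and 2, and \emph{order $2$} if it satisfies all three. Assumption 2 follows from the usual bounds on $\|\nabla\log\pi\|$ and $\|\nabla^2\log\pi\|$. Assumptions 2 and 3 hold with $G=3b$, in every dimension, for the two standard policy classes (see Appendix \ref{app.smooth}):
\begin{itemize}
\item Gaussian policies $\mathcal N(\boldsymbol\Phi(s)\bt,\boldsymbol\Sigma(s))$ with $\|\boldsymbol\Sigma(s)^{-1/2}\boldsymbol\Phi(s)\|_F\le b$;
\item softmax policies $\pi(a|s;\bt)\propto\exp\langle\bt,\boldsymbol\phi(s,a)\rangle$ with $\|\boldsymbol\phi(s,a)\|\le b$.
\end{itemize}
By rescaling the losses and $\bt$, we assume from now on that
\begin{equation}\label{eq.units}
\textstyle\sum_m\bar\ell_m=1-\gamma,\qquad G=(1-\gamma)/3.
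\end{equation}
To return to the original units, replace $\epsilon$ by $\epsilon(1-\gamma)^4/(3G\sum_m\bar\ell_m)^2$.

\begin{lemma}[smoothness]\label{lem.smooth}
For an instance of order $1$, we have $0\le\cL_m\le w_m$, $\|\nabla\cL_m\|\le w_m$ and $\|\nabla^2\cL_m\|\le w_m$. One trajectory gives an unbiased estimate of $\nabla\cL_m$ with second moment at most $w_m^2$. For an instance of order $2$, in addition,
\[
\|\nabla^2\cL_m(\bt)\|_*\le w_m,\qquad\|\nabla^2\cL_m(\bt)-\nabla^2\cL_m(\bt')\|_*\le w_m\|\bt-\bt'\|,
\]
and one trajectory gives an unbiased estimate of $\nabla^2\cL_m$ with Frobenius second moment at most $w_m^2$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app.smooth}.\end{IEEEproof}

\begin{theorem}[iteration complexity]\label{thm.iter}
On an instance of order $p$, LAMP returns an $\epsilon$-stationary point with probability at least $1-\delta$. It uses $\tilde\cO(\epsilon^{-(p+1)/(2p)})$ iterations, each with $\tilde\cO(1/\epsilon)$ trajectories per learner.
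\end{theorem}
\begin{IEEEproof}See Appendix \ref{app.upper}.\end{IEEEproof}

The number of uploads made by a learner depends on its hardness and on its rank among the learners.

\begin{lemma}[lazy communication]\label{lem.lazy}
Let $x_m:=mw_m^2/\tau^2$. The expected number of uploads by learner $m$ is at most
$\cO(\Lambda/\eta)\cdot\big(\min\{x_m,x_m^{1/(2p)}\}+1/m\big)$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app.upper}.\end{IEEEproof}

\begin{theorem}[communication complexity]\label{thm.upper}
On an instance of order $p$, LAMP makes $\cO(\Lambda^7\,\UU_p(\epsilon))$ uploads in expectation, in every dimension $d$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app.upper}.\end{IEEEproof}

\begin{theorem}[lower bound for all protocols]\label{thm.lower}
For each $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $p\in\{1,2\}$, $\Lambda_B:=\log(eBM/\epsilon)$ and $\Xi:=C\Lambda_B^C$. Suppose that
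\begin{equation}\label{eq.hyp}
d\ge C\Lambda_B^2,\qquad\epsilon\le1/\Xi,\qquad\sum_{m\le\Xi}w_m\le\frac12.
\end{equation}
Then there is a finite family of instances of order $p$, differing only in the learners' initial states, for which the following holds. If a $B$-bit protocol returns an $\epsilon$-stationary point with probability at least $2/3$ on each instance, then on some instance it makes at least $\UU_p(\epsilon)/\Xi$ uploads in expectation. The instances satisfy $\|\nabla\log\pi\|\le G$ and $\|\nabla^2\log\pi\|\le2G^2$ pointwise.
\end{theorem}
\begin{IEEEproof}See Appendices \ref{app.land}--\ref{app.lower}.\end{IEEEproof}

The proof has three steps. First, we construct a bounded function in polylogarithmic dimension that encodes a long sequence of secret keys, such that every stationary point reveals the last key. A binary counter reuses coordinates and stores the descent already achieved on coarser scales. This lets each learner's loss stay within its own range. Second, the coefficients of this function are hidden as weak biases in large random tables, so that each key gives the address of the information about the next. Third, a hybrid argument shows that the keys must be learned in order, and it charges the information in silence to the uploads.

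Under \eqref{eq.hyp}, Theorems \ref{thm.iter}--\ref{thm.lower} show that $\UU_p(\epsilon)$ is the minimax number of uploads up to logarithmic factors. This holds for gradient-sized messages and for polynomially longer ones. For $M\le1/\epsilon$ equal learners, the guarantees compare as follows, with logarithms omitted.
\begin{center}
\begin{tabular}{lccc}
\toprule
&uploads&iterations&trajectories per learner\\\midrule
PG and LAPG \cite{lapg}&$M/\epsilon$&$\epsilon^{-1}$&$\epsilon^{-2}$\\
LAMP, $p=1$&$\sqrt M/\epsilon$&$\epsilon^{-1}$&$\epsilon^{-2}$\\
LAMP, $p=2$&$(M/\epsilon)^{3/4}$&$\epsilon^{-3/4}$&$\epsilon^{-7/4}$\\\bottomrule
\end{tabular}
\end{center}
For $M>1/\epsilon$ equal learners, both $\UU_1$ and $\UU_2$ are of order $\epsilon^{-3/2}$. In \cite{lapg}, a saving of a factor $M$ is shown when all learners but one have $w_m=\cO(M^{-2})$. By Theorem \ref{thm.upper}, $w_m=\cO(M^{-3/2})$ already suffices, up to logarithms.

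\begin{remark}[scope of the lower bound]
Theorem \ref{thm.lower} is a worst-case statement over the policy classes allowed by the assumptions, and it uses private initial states. It does not exclude better rates for a particular policy class, for learners that share one trajectory distribution, or when a few learners dominate the loss. Theorems \ref{thm.iter} and \ref{thm.upper} do not need \eqref{eq.hyp}.
\end{remark}

\section{Conclusions}
The minimax number of uploads in distributed policy optimization is given by the explicit function \eqref{eq.U} of the learners' loss ranges. Randomized lazy aggregation attains it. Under \eqref{eq.hyp}, neither local computation, longer messages nor signaling through silence can improve it by more than logarithmic factors. We have not optimized these factors or tested the method numerically. The exact complexity when a few learners dominate, and the exact complexity for Gaussian policies alone, are not settled here.

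\appendix
\subsection{Preliminary lemmas}\label{app.pre}
We use two standard concentration results.

\begin{lemma}\label{lem.pre}
\emph{(a) Matrix Bernstein inequality \cite[Thm.~7.3.1]{tropp}.} Let $\mathbf Z$ be a finite sum of independent centered random matrices, each of norm at most $L$. Suppose that $\|\E\mathbf Z\mathbf Z^\top\|\le v$, $\|\E\mathbf Z^\top\mathbf Z\|\le v$ and $\E\|\mathbf Z\|_F^2\le\chi v$. Then, for $t\ge\sqrt v+L/3$,
\[
\PP(\|\mathbf Z\|\ge t)\le8(\chi+1)\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
\]
\emph{(b) Median of means \cite{minsker}.} Take $N\ge C\log(e/\delta')$ i.i.d.\ samples in a Hilbert space with second moment at most $w^2$, where $C$ is an absolute constant. The geometric median of $\Theta(\log(e/\delta'))$ group means is within $Cw\sqrt{\log(e/\delta')/N}$ of the mean with probability at least $1-\delta'$.
\end{lemma}
Form (a) follows from the cited theorem by appending a zero row and column to the matrices and a diagonal entry $v$ to both variance bounds.

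\subsection{Proof of Lemma \ref{lem.descent}}\label{app.descent}
By \eqref{eq.tr}, $\|\hg^k+\hH^k\bv^k\|=\mu_kr$. If this is at most $\eta/2$, then \eqref{eq.acc} gives $\|\nabla\cL(\bt^{k+1})\|\le\eta$. Otherwise the value of the model at $\bv^k$ is
\[
-\tfrac12(\bv^k)^\top(\hH^k+\mu_k\mathbf I)\bv^k-\tfrac12\mu_kr^2\le-\eta r/4.
\]
Integrating \eqref{eq.acc} along the step shows that the change in $\cL$ exceeds this value by at most $\eta r/8$.

\subsection{Proof of Lemma \ref{lem.conc}}\label{app.conc}
For large $C_0$ we have $K\le\tau^{-2}$, so $\log K=\cO(\Lambda)$. By Lemmas \ref{lem.smooth} and \ref{lem.pre}(b), with probability at least $1-\delta/2$ every derivative estimate of every learner $m$ has error at most $\tau w_m$. Projection does not increase errors. Hence each computed innovation is within $3\tau w_m$ of the exact one. Rounding to $\cO(\log(dM/\tau))$ bits changes each output of $Q$ by at most $\tau/M$. Summed over any set of learners, these errors are at most $4\tau$.

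Next consider the trigger coins. For a single term $\bx$, the error $Q_\nu(\bx)-\bx$ is centered, has norm at most $\nu$, and has second moment at most $\nu\min\{\nu,\|\bx\|\}$. The terms of an eigendecomposition are orthogonal. So $\E(Q_\nu(\mathbf X)-\mathbf X)^2$ has norm at most $\nu\min\{\nu,\|\mathbf X\|_*\}$ and trace at most $\nu\|\mathbf X\|_*$. By \eqref{eq.par},
\begin{equation}\label{eq.var}
\tau_m\le\tau,\qquad\sum_m\tau_m\min\{\tau_m,w_m\}\le\sum_m\tau^2/m\le\tau^2\Lambda.
\end{equation}
For a power of two $D\in[1,1/r]$, let $\cM(D):=\{m:D_m\ge D\}$. Fix an iteration, and condition on everything that precedes its trigger coins. Apply Lemma \ref{lem.pre}(a) to the sum of the gradient trigger errors over $\cM(D)$, and to $Dr$ times the sum of the Hessian trigger errors over $\cM(D)$. On $\cM(D)$ we have $Dr\nu_m\le\tau_m$. Thus \eqref{eq.balls} and \eqref{eq.var} allow $L=\tau$, $v=2\tau^2\Lambda$ and $\chi=1/\tau$ in both cases.

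Let $\bx_m^i$ and $\mathbf X_m^i$ be the received innovations minus the exact ones at iteration $i$. A union bound over $\cO(K\Lambda)$ events shows that, with probability at least $1-\delta$, for all $i$ and $D$,
\begin{equation}\label{eq.good}
\Big\|\sum_{m\in\cM(D)}\bx_m^i\Big\|=\cO(\tau\Lambda),\qquad
Dr\Big\|\sum_{m\in\cM(D)}\mathbf X_m^i\Big\|=\cO(\tau\Lambda).
\end{equation}
Fix $k$, and form the chain $k_0=k$, $k_{j+1}=k_j^-$, ending at $k_I=0$. Here $I=\cO(\Lambda)$, and $b(k_j)$ is strictly increasing in $j$. By \eqref{eq.rec},
\[
\hH_m^{k_j}-\nabla^2\cL_m(\bt^{k_j})=\sum_{i\ge j}\mathbf X_m^{k_i}.
\]
Let $\cM_{-1}:=\cM=\cM(1)$ and $\cM_j:=\{m:D_m>b(k_j)\}$. Each $\cM_j$ with $j\ge0$ is empty or equals $\cM(2b(k_j))$. Unrolling the gradient recursion gives
\[
\hg^k-\nabla\cL(\bt^k)=\sum_{j=0}^I\sum_{m\in\cM_{j-1}}\bx_m^{k_j}
+\sum_{j=0}^{I-1}\sum_{i>j}\Big(\sum_{m\in\cM_j}\mathbf X_m^{k_i}\Big)(\bt^{k_j}-\bt^{k_{j+1}}).
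\]
Since $\|\bt^{k_j}-\bt^{k_{j+1}}\|\le b(k_j)r$, \eqref{eq.good} bounds this by $\cO(\tau\Lambda^3)$. For $p=2$, taking $D=1$ also gives $r\|\hH^k-\nabla^2\cL(\bt^k)\|=\cO(\tau\Lambda^2)$. By Lemma \ref{lem.smooth}, the Taylor remainder of $\nabla\cL$ on the ball of radius $r$ is at most $r^p=\tau$. The implied constants do not depend on $C_0$, so \eqref{eq.acc} holds when $C_0$ is large.

\subsection{Proof of Lemma \ref{lem.smooth}}\label{app.smooth}
Draw a horizon $T$ with $\PP(T=t)=(1-\gamma)\gamma^t$, and let $\varrho(\bt):=\prod_{t=0}^T\pi(a_t|s_t;\bt)$. Then
\[
\nabla^i\cL_m(\bt)=\E\Big[\frac{\ell_m(s_T,a_T)}{1-\gamma}\cdot\frac{\nabla^i\varrho}{\varrho}\Big],
\]
and the first factor lies in $[0,w_m]$. The integrand is the single-trajectory estimate.

By the product rule, $\nabla^i\varrho/\varrho$ is a sum of $(T+1)^i$ terms. Each term is a tensor product of factors $\nabla^j\pi/\pi$ from distinct time steps, of total order $i$. For $i=3$, contract one index with a unit vector. The norm of a term, spectral or trace as appropriate, is at most the product of the norms of its factors, because $\|\bx\mathbf y^\top\|_*=\|\bx\|\|\mathbf y\|$. Conditioning backward in time bounds its expectation by $G^i$. The same bound holds for its root mean square when $i=1$, and when $i=2$ under Assumption 3. Finally, $\E((T+1)G)^j\le j!\,G^j/(1-\gamma)^j=j!/3^j\le1$ for $j\le4$. This proves the lemma.

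To check the two examples, put $\mathbf g:=\nabla\log\pi$ and $\mathbf C:=-\nabla^2\log\pi$. Then $\nabla^2\pi/\pi=\mathbf g\mathbf g^\top-\mathbf C$, and
\[
\nabla^3\pi[\bv]/\pi=\langle\mathbf g,\bv\rangle(\mathbf g\mathbf g^\top-\mathbf C)-\mathbf C\bv\mathbf g^\top-\mathbf g\bv^\top\mathbf C+\nabla^3\log\pi[\bv].
\]
In both examples $\mathbf C=\E\mathbf g\mathbf g^\top$ has trace at most $b^2$. For Gaussian policies, $\E\|\mathbf g\|^4\le3b^4$ and $\nabla^3\log\pi=0$. For softmax policies, $\|\mathbf g\|\le2b$ and $\nabla^3\log\pi[\bv]=-\E\langle\mathbf g,\bv\rangle\mathbf g\mathbf g^\top$. In either case the two moments in Assumption 3 are at most $25b^4$ and $16b^3$, so $G=3b$ suffices.

\subsection{Proofs of Theorem \ref{thm.iter}, Lemma \ref{lem.lazy} and Theorem \ref{thm.upper}}\label{app.upper}
\emph{Theorem \ref{thm.iter}.} We have $0\le\cL\le1$ and $K\eta r/8>1$. On the event of Lemma \ref{lem.conc}, Lemma \ref{lem.descent} therefore forces $\mu_kr\le\eta/2$ at some $k<K$, and the output is $\epsilon$-stationary. The counts follow from the choices of $K$ and $N$.

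\emph{Lemma \ref{lem.lazy}.} Put $y_m:=w_m/\tau_m$ and $c_m:=\min\{y_m,y_m^{1/p}\}$. By the definition of $D_m$,
\[
y_m(D_mr)^{p-1}\le c_m,\qquad\frac{\min\{1,y_m\}}{D_mr}\le2c_m.
\]
At most $K/b$ indices $1\le k<K$ have $b(k)=b$. There are $\cO(\Lambda)$ values of $b$, and $1\le Kr\le9/\eta$. By \eqref{eq.balls}, the expected numbers of uploads are bounded as follows.
\begin{itemize}
\item Gradient refreshes: $(1+K/D_m)\min\{1,y_m\}\le4Kr\,c_m$.
\item Other gradient innovations: $\sum_{b<D_m}(K/b)\,y_m(br)^p=\cO(\Lambda Kr\,c_m)$.
\item Hessian innovations, for $p=2$: $\big(2+\sum_b(K/b)\,br\big)w_m/\nu_m=\cO(\Lambda Kr\,c_m)$.
\end{itemize}
If $mw_m<\tau$, then $\tau_m=\tau$ and $c_m\le1/m$. Otherwise $y_m=\min\{x_m,x_m^{1/2}\}$, so $c_m=\min\{x_m,x_m^{1/(2p)}\}$.

\emph{Theorem \ref{thm.upper}.} Since $x_m=C_0^2\Lambda^6h_m$, summing Lemma \ref{lem.lazy} gives $\cO(\Lambda^7\UU_p(\epsilon)+\Lambda^2/\eta)$. It remains to show that $\eta\,\UU_p(\epsilon)\ge1/\Lambda$. This is clear if some $h_m\ge1$. Otherwise $\eta\,\UU_p(\epsilon)=\sum_mh_m\ge\sum_mmw_m^2\ge(\sum_m1/m)^{-1}$, by the Cauchy--Schwarz inequality.

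\subsection{A bounded function with hidden stationary points}\label{app.land}
The remaining appendices prove Theorem \ref{thm.lower}. They do not use the notation of the algorithm.

Fix integers $H\ge2$ and $\kappa\ge1$. Number the nodes of the complete binary tree with $2^H$ leaves as $1,\dots,J+1$ in post-order. Thus $J+1$ is the root, and every leaf has index less than $J$. Write $\pa(j)$ for the parent of $j$ and $\ch(j)$ for its children. Put $R_j:=2^{\mathrm{height}(j)}$, with $R_j=1$ for leaves, and $R_0:=1$.

For $0\le j\le J$, the \emph{stack} is $S_j:=\{v:1\le v\le j<\pa(v)\}$. For $j\ge1$ it consists of $j$ and the left siblings of $j$ and of its ancestors. The following facts are immediate from this description:
\begin{itemize}
\item $S_j=(S_{j-1}\setminus\ch(j))\cup\{j\}$, and the subtrees rooted in $S_j$ partition $\{1,\dots,j\}$;
\item if $v\in S_j$, then $S_v\subseteq S_j$ and $R_v\ge R_j$;
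\item $|S_j|\le H+1$ and $R_{j+1}\le2R_j$.
\end{itemize}
Each node $1\le j\le J$ has a \emph{key} $z_j\in\{\pm1\}^\kappa$. Let $q:=1+6\kappa$. An \emph{array} $X$ consists of tables $X[0],\dots,X[J]$. Table $j$ has one block $X[j,\zeta]\in\mathbb R^q$ for each \emph{address} $\zeta\in(\{\pm1\}^\kappa)^{S_j}$.

\begin{lemma}[hidden stationary points]\label{lem.land}
Let $d_0:=2+4H\kappa$. There are a number $N_0\le(H\kappa)^{\cO(1)}$, a smooth function $F_0$ on $\mathbb R^{d_0}$, a linear map $X\mapsto W[X]$ from arrays to smooth functions on $\mathbb R^{d_0}$, and a map $\mathrm{dec}:\mathbb R^{d_0}\to\{\pm1\}^\kappa$, none of which depends on the keys, and for each key sequence $z$ an array $a^z$, such that:
\begin{enumerate}
\item[(a)] In table $j$ of $a^z$, only the block at address $z_{S_j}$ is nonzero. Its entries are $\pm1$ and depend only on keys of index at most $j+1$.
\item[(b)] $|F_0|\le N_02^H$ and $|W[X]|\le N_0\max_jR_j\|X[j]\|_\infty$. For $i=1,2,3$, the absolute values of the entries of $\nabla^iF_0$ sum to at most $N_0$, and those of $\nabla^iW[X]$ sum to at most $N_0\|X\|_\infty$.
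\item[(c)] If $\|\nabla(F_0-W[a^z])(\bx)\|\le1/N_0$, then $\mathrm{dec}(\bx)=z_J$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We first construct an unbounded function $F_z$ of $D:=1+2H\kappa$ variables, and then make it periodic.

\emph{Step 1: construction.} The variables are a clock $t$ and $2H$ registers in $\mathbb R^\kappa$. There is one register for the left children and one for the right children at each height below $H$. Write $y_v$ for the register of node $v$. For each $j\le J$, the nodes of $S_{j-1}\cup\{j\}$ use distinct registers.

Fix a smooth nondecreasing $\sigma$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth, odd, nondecreasing $\phi$ with $|\phi|\le1$, equal to $u/4$ on $[-3,3]$ and constant on $[4,\infty)$. With $u_{v,i}:=z_{v,i}y_{v,i}/R_v$, define
\[
\Gamma_j:=\prod_{v\in S_j}\prod_{i=1}^\kappa\sigma(u_{v,i}),\qquad
\Phi_v:=R_v\sum_{i=1}^\kappa\big(1+\phi(u_{v,i})\big)\in[0,2\kappa R_v].
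\]
The gate $\Gamma_j$ tests the keys on the stack, and $\Gamma_0=1$. The term $\Phi_v$ pulls a register toward its key. Call $v$ \emph{matched} if $u_{v,i}\ge1$ for all $i$.

Let $P$ be a large constant multiple of $\kappa$. Put $t_0:=0$, $t_j:=t_{j-1}+3PR_j$ and $T:=t_{J+1}=3P(H+1)2^H$. \emph{Phase} $j$ is the interval $[t_{j-1},t_j]$. With $s_j:=(t-t_{j-1})/(PR_j)$, define
\[
\alpha_j(t):=\sigma(s_j-1),\qquad\lambda_j(t):=\sigma(s_j)-\sigma(s_j-2),\qquad\alpha_0:=1.
\]
So $\alpha_j$ rises from $0$ to $1$ in the middle third of phase $j$. The function $\lambda_j$ equals $1$ on that third and vanishes outside the phase.

Let $A_v$ be twice the total length of the phases in the subtree of $v$. Then $A_v\le6PHR_v$ for $v\le J$, and $\sum_{v\in S_j}A_v=2t_j$. Set
\begin{align}
V_j&:=2(t-t_j)\Gamma_j+\sum_{v\in S_j}(A_v+\Phi_v)\Gamma_v,\qquad
\Psi_j:=\sum_{v\in\{j\}\cup\ch(j)}\Phi_v,\nonumber\\
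W_z&:=\sum_{j=0}^J(\alpha_j-\alpha_{j+1})V_j+\sum_{j=1}^J\lambda_j(\Gamma_{j-1}+\Gamma_j)\Psi_j,\qquad
F_z:=t-W_z+\omega(y).\label{eq.F}
\end{align}
Here $\omega$ is the sum, over all register coordinates $y$, of $\int_0^{|y|}\sigma(x/R-2)\,dx$, where $R$ is the common value of $R_v$ for that register.

\emph{Step 2: stationary points reveal $z_J$.} Let $g_0:=c/H$ for a small absolute constant $c$. We show that $\|\nabla F_z\|\le g_0/4$ implies $\Gamma_J>0$, and hence $\mathrm{sign}(y_J)=z_J$.

For $t\le0$ we have $W_z=2t$, so $\partial_tF_z=-1$. For $t\ge t_J$ we have $W_z=(1-\alpha_{J+1})V_J$ with $V_J\ge0$. Then $\partial_tF_z\ge1-2\Gamma_J$, and the claim follows. It remains to rule out the phases $1\le j\le J$, in which
\begin{equation}\label{eq.phase}
W_z=(1-\alpha_j)V_{j-1}+\alpha_jV_j+\lambda_j(\Gamma_{j-1}+\Gamma_j)\Psi_j.
\end{equation}
Every gate in \eqref{eq.phase} has a nonnegative total coefficient, because $t\ge t_{j-1}$ and $A_j\ge2(t_j-t_{j-1})$. For $v\in S_{j-1}\cup\{j\}$, let $g_v$ be the total coefficient of $\Phi_v$ in \eqref{eq.phase}. The gates are nondecreasing in $u_{v,i}$. So, whenever $u_{v,i}<1$,
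\[
-z_{v,i}\frac{\partial F_z}{\partial y_{v,i}}\ge g_v\phi'(u_{v,i})+\sigma(-u_{v,i}-2)\ge\min\{g_v/4,1\}.
\]
Therefore $g_v>g_0$ implies that $v$ is matched.

Define $(g,S)$ as $(\Gamma_{j-1},S_{j-1})$ in the first third of the phase, as $(\max\{\Gamma_{j-1},\Gamma_j\},S_{j-1}\cup S_j)$ in the middle third, and as $(\Gamma_j,S_j)$ in the last third. Then $g_v\ge g$ for all $v\in S$. In the middle third, this follows from $\lambda_j=1$ when $v\in\{j\}\cup\ch(j)$. In all other cases, $g_v\ge\Gamma_v\ge g$.

Differentiating \eqref{eq.phase} gives $\partial_tW_z=E_1+E_2$, where
\begin{align*}
E_1&=2(1-\alpha_j)\Gamma_{j-1}+2\alpha_j\Gamma_j
+\alpha_j'\Big[\big(2(t-t_j)+A_j\big)\Gamma_j-2(t-t_{j-1})\Gamma_{j-1}-\sum_{v\in\ch(j)}A_v\Gamma_v\Big],\\
E_2&=\alpha_j'\Big[\Phi_j\Gamma_j-\sum_{v\in\ch(j)}\Phi_v\Gamma_v\Big]+\lambda_j'(\Gamma_{j-1}+\Gamma_j)\Psi_j.
\end{align*}
We have $|\alpha_j'|,|\lambda_j'|=\cO(1/(PR_j))$, so $|E_2|=\cO(\kappa/P)\le1/4$. Recall that $\alpha_j'=0$ outside the middle third.

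If $g>g_0$, all nodes of $S$ are matched. In the middle third, the bracket in $E_1$ then vanishes by the definition of $A_j$. Thus $E_1=2$ in each third, and $\partial_tF_z\le-3/4$. If $g\le g_0$, then $E_1\le2g+\alpha_j'A_jg=\cO(Hg_0)\le1/4$, and $\partial_tF_z\ge1/2$. Both cases contradict $\|\nabla F_z\|\le g_0/4$.

\emph{Step 3: linear representation.} Let $F^\circ:=t-2t(1-\alpha_1)+\omega(y)$, which does not depend on $z$. Collecting \eqref{eq.F} by gates gives $F_z=F^\circ-\sum_{j=0}^JC_j\Gamma_j$. Here $C_0=\lambda_1\Psi_1$, and for $j\ge1$,
\[
C_j=2(\alpha_j-\alpha_{j+1})(t-t_j)+(\alpha_j-\alpha_{\pa(j)})(A_j+\Phi_j)+\lambda_j\Psi_j+\lambda_{j+1}\Psi_{j+1},
\]
with the last term omitted for $j=J$. At most six keys occur in $C_j$, all of index at most $j+1$. Also $\phi(u_{v,i})=z_{v,i}\phi(y_{v,i}/R_v)$. Hence $C_j=\sum_{i=1}^qa_{j,i}(z)\psi_{j,i}$ with signs $a_{j,i}(z)$ and functions $\psi_{j,i}$ that do not depend on $z$. We pad with zero functions if necessary. These signs define $a^z$ as in (a).

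Let $\Gamma_j^\zeta$ be the gate formed from the address $\zeta$ in place of $z_{S_j}$, and put
\[
W^\circ[X]:=\sum_{j,\zeta,i}X[j,\zeta]_i\,\psi_{j,i}\,\Gamma_j^\zeta,
\qquad\text{so that}\qquad F_z=F^\circ-W^\circ[a^z].
\]
The formula for $C_j$ and $R_{j+1}\le2R_j$ give $|\psi_{j,i}|=\cO(PHR_j)$. Each partial derivative of $\psi_{j,i}$ of order one to three is $\cO(PH)$, since every ramp is at least as wide, up to a factor $\cO(PH)$, as the quantity that it multiplies. Each such derivative of $\Gamma_j^\zeta$ is $\cO(1/R_j)$, since $R_v\ge R_j\ge1$ on $S_j$. So the partial derivatives of $\psi_{j,i}\Gamma_j^\zeta$ of order one to three are $\cO(PH)$.

In phase $j$, only tables in $S_{j-1}\cup\{j-1,j\}$ contribute. Within a table, different addresses have gates supported on different orthants. Thus only $\cO(Hq)$ terms of $W^\circ[X]$, or of any of its derivatives, are nonzero at a point. This proves the bounds in (b) for $W^\circ$.

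\emph{Step 4: periodization.} For $\xi=(t,y)\in\mathbb R^D$, the function $F_z(\xi)-\|\xi\|_1$ is bounded by $T(H\kappa)^{\cO(1)}$, uniformly in $z$. Its partial derivative in $\xi_i$ vanishes where $|\xi_i|\ge T$. Let $L\ge T$ be a large constant multiple of this bound.

Let $e$ be a triangular wave smoothed within distance $1$ of its corners, so that $e(x+4L)=-e(x)$, and $e(x)=|x|-2L$ for $1\le|x|\le2L$. Tile $\mathbb R^{2D}=\mathbb R^{d_0}$ by the cubes $\|\bx-\mathbf o\|_\infty\le2L$, where $\mathbf o\in(4L\mathbb Z)^{2D}$. For each center, fix a sign $s$ and $D$ coordinates $i$ with $e(o_i+\cdot)=s\,e(\cdot)$. They exist by the pigeonhole principle. Let $\xi$ be the restriction of $\bx-\mathbf o$ to these coordinates, and let $\chi:=\prod_{i=1}^{2D}\sigma(2-|x_i-o_i|/L)$. On the cube, define
\[
F_0(\bx):=\sum_{i=1}^{2D}e(x_i)+s\chi\cdot\Big(F^\circ(\xi)-\sum_{i=1}^D\big(e(\xi_i)+2L\big)\Big),\qquad
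W[X](\bx):=s\chi\cdot W^\circ[X](\xi).
\]
The cutoff $\chi$ vanishes with all its derivatives on the boundary of the cube. So these functions are smooth, and they satisfy (b) for some $N_0\le(H\kappa)^{\cO(1)}$. Let $\mathrm{dec}(\bx)$ be the sign pattern of register $y_J$ in $\xi$, with ties broken arbitrarily.

Suppose that $|x_i-o_i|>L$ for some $i$. Then $|e'(x_i)|=1$, and the rest of $F_0-W[a^z]$ depends on $x_i$ only through $\chi$. By the choice of $L$, the partial derivative in $x_i$ has absolute value at least $1/2$. If instead $\|\bx-\mathbf o\|_\infty\le L$, then $\chi=1$ and $\nabla\chi=\mathbf 0$, and the gradient in the chosen coordinates is $s\nabla F_z(\xi)$. Step 2 now gives (c), once $N_0\ge4/g_0$.
\end{IEEEproof}

\subsection{The cost of finding the last key}\label{app.info}
\begin{lemma}[keys are learned in order]\label{lem.info}
Let the keys be independent and uniform. Given $z$, let $X_1,\dots,X_M$ be arrays whose entries are all independent signs, with $\E X_m[j]=\beta_ja^z[j]$ and $0<\beta_j\le1/(16q)$. Let $u_0,\dots,u_{J-1}$ be nonnegative integers with $u_j\le(16q\beta_j)^{-2}$, and let $U:=\sum_ju_j\ge1$. Suppose that learner $m$ holds $X_m$. Then a $B$-bit protocol that halts by its $U$th upload outputs $z_J$ with probability at most $3J(2MBU2^{-\kappa})^{1/4}$.
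\end{lemma}

\begin{IEEEproof}
By fixing the random string, we may assume that the protocol is deterministic. The inputs consistent with a history then form a product set $\prod_m\mathcal X_m$.

Let $\PP_j$ be the law in which tables $0,\dots,j-1$ are biased as in the statement and all later tables are uniform. The true law is $\PP_{J+1}$. Under $\PP_j$, the arrays depend only on keys of index at most $j$. Given $z$, the learners are independent under each $\PP_j$.

Given $z$, let $Z_{m,j}$ be the density of $X_m$ under $\PP_{j+1}$ relative to $\PP_j$. It is a product of $q$ factors $1\pm\beta_j$, and it depends only on the block $X_m[j,z_{S_j}]$. With $\iota_j:=4q\beta_j\le1/4$,
\begin{equation}\label{eq.ratio}
\max Z_{m,j}\le(1+\iota_j)\min Z_{m,j},\qquad|Z_{m,j}-1|\le\iota_j.
\end{equation}
Let $\Pi_j$ be the history through upload number $u_0+\dots+u_{j-1}$, or the whole history if the protocol halts earlier. It is empty when this number is zero, and $\Pi_J$ is the whole history. Let $e_j$ be the total variation distance between the laws of $(z,\Pi_j)$ under $\PP_{j+1}$ and $\PP_j$. Then $e_0=0$.

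\emph{Step 1: one batch of uploads, including its silences.} We claim that for $1\le j\le J$ and every function $g(z,\Pi_j)\in[0,1]$,
\begin{equation}\label{eq.transfer}
\E_jg\le e_{j-1}+\sqrt{2\,\E_{j-1}g}.
\end{equation}
Write $\iota:=\iota_{j-1}$. Condition on $z$ and on the history before a slot in which learner $m$ is named. Let $\rho$ be the ratio of the conditional probabilities of its response under $\PP_j$ and $\PP_{j-1}$. This is a ratio of two conditional means of $Z_{m,j-1}$, so $|\rho-1|\le\iota$ by \eqref{eq.ratio}.

Under $\PP_{j-1}$, the conditional mean of $\rho$ is $1$. Let $\varpi$ be the conditional probability of an upload. The value $\rho_0$ for silence then satisfies $(1-\varpi)|\rho_0-1|\le\varpi\iota$. Hence the conditional variance of $\rho$ is at most $2\varpi\iota^2$. Conditionally on the past, it follows that
\[
\E_{j-1}\big[\rho^2(1-4\iota^2)^{\mathbf 1\{\text{upload}\}}\big]\le1+2\varpi\iota^2-4\iota^2\varpi(3/4)^2\le1.
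\]
Let $\mathcal R$ be the product of these ratios over the slots between $\Pi_{j-1}$ and $\Pi_j$. These slots contain at most $u_{j-1}\le1/(16\iota^2)$ uploads. Iterating the last display gives
\[
\E_{j-1}[\mathcal R^2\mid z,\Pi_{j-1}]\le(1-4\iota^2)^{-u_{j-1}}\le2.
\]
Changing the law of $(z,\Pi_{j-1})$ from $\PP_j$ to $\PP_{j-1}$ costs at most $e_{j-1}$. Thus $\E_jg\le e_{j-1}+\E_{j-1}[\mathcal Rg]$, and the Cauchy--Schwarz inequality gives \eqref{eq.transfer}.

\emph{Step 2: a block at an unknown address has little effect.} Take
\[
g:=\Big(1-\frac{\PP_{j+1}(\Pi_j\mid z)}{\PP_j(\Pi_j\mid z)}\Big)_+,\qquad\text{so that}\qquad e_j=\E_jg.
\]
We bound its mean under $\PP_{j-1}$. Under this law, $z_j$ is independent of $(z_{<j},\Pi_j)$. Fix $z_{<j}$ and $\Pi_j$, with product set $\prod_m\mathcal X_m$. Let $\mu_m$ be the law of $X_m$ under $\PP_{j-1}(\cdot\mid z_{<j})$, conditioned on $\mathcal X_m$. The ratio in $g$ equals $\prod_m\rho_m$, where
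\[
\rho_m=\frac{\E_{\mu_m}[Z_{m,j-1}Z_{m,j}]}{\E_{\mu_m}[Z_{m,j-1}]}.
\]
Let $Y_m$ denote tables $0,\dots,j-1$ of learner $m$. Let $\delta_m(\zeta)$ be the total variation distance between the law of $(Y_m,X_m[j,\zeta])$ under $\mu_m$ and the product of its first marginal with the uniform law. Under that product law, with $\zeta=z_{S_j}$, the function $Z_{m,j-1}(Z_{m,j}-1)$ has mean zero. By \eqref{eq.ratio},
\[
|\rho_m-1|\le2\iota_j(1+\iota_{j-1})\delta_m(z_{S_j})\le\delta_m(z_{S_j}),
\qquad\text{and so}\qquad g\le\sum_m\delta_m(z_{S_j}).
\]
Before the conditioning on $\mathcal X_m$, the blocks of table $j$ are uniform, mutually independent, and independent of $Y_m$. Pinsker's inequality and subadditivity of conditional entropy give
\[
2\sum_\zeta\delta_m(\zeta)^2\le\sum_\zeta\Big(q\log2-\mathrm{Ent}_{\mu_m}\big(X_m[j,\zeta]\mid Y_m\big)\Big)
\le\log\frac1{\PP_{j-1}(X_m\in\mathcal X_m\mid z_{<j})}.
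\]
The last quantity is the relative entropy of $\mu_m$ with respect to the unconditioned law. Its sum over $m$ is $\log(1/\PP_{j-1}(\Pi_j\mid z_{<j}))$. A history is determined by the slots and contents of its uploads, so there are at most $2\cdot4^{BU}$ histories. The mean of this sum is therefore at most $3BU$.

The $2^\kappa$ values of $z_j$ give distinct addresses $z_{S_j}$. Averaging over them gives $\E_{j-1}\sum_m\delta_m(z_{S_j})^2\le2BU2^{-\kappa}$. By the Cauchy--Schwarz inequality,
\[
\E_{j-1}g\le\varsigma:=(2MBU2^{-\kappa})^{1/2}.
\]
Now \eqref{eq.transfer} gives $e_j\le e_{j-1}+\sqrt{2\varsigma}$, and so $e_j\le j\sqrt{2\varsigma}$.

\emph{Step 3: the output.} Let $g$ be the indicator that the output equals $z_J$. Then $\E_{J-1}g=2^{-\kappa}\le\varsigma$. By \eqref{eq.transfer},
\[
\E_{J+1}g\le e_J+\E_Jg\le e_J+e_{J-1}+\sqrt{2\varsigma}\le2J\sqrt{2\varsigma}\le3J\sqrt\varsigma.
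\]
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm.lower}}\label{app.lower}
Write $\poly$ for a quantity bounded by $C'\Lambda_B^{C'}$, where $C'$ depends only on $\gamma$. The constant $C$ of the theorem is chosen last. Let $\kappa:=\lceil C_1\Lambda_B\rceil$ for a large absolute constant $C_1$.

Choose $N_0\le\poly$, with $N_0\ge q$, such that for every $2\le H\le\log_2(1/\epsilon)$, Lemma \ref{lem.land} holds and an array has at most $e^{N_0}/100$ entries. This is possible because an array has at most $q2^{(\kappa+1)(H+1)}$ entries. Put
\[
n_0:=\lceil2^{13}N_0^7\rceil,\qquad N_1:=16N_0^2/G^3.
\]
For large $C$, \eqref{eq.hyp} gives $\bar w:=\sum_{m>n_0}w_m\ge1/2$.

\emph{Step 1: the critical group of learners.} Let $n>n_0$ maximize $n\min\{h_n,h_n^{1/(2p)}\}$, and call the maximum $Y$. Since $\sum_m1/m\le\Lambda_B$, some $m>n_0$ has $mw_m\ge1/(2\Lambda_B)$. Using $mh_m=(mw_m)^2/\epsilon$, we obtain $Y\ge\epsilon^{-1/(2p)}/(4\Lambda_B^2)$. Also $h_m\le1/\epsilon$ for all $m$. Hence
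\begin{equation}\label{eq.Y}
\eta\,\UU_p(\epsilon)\le n_0\epsilon^{-1/(2p)}+\Lambda_BY\le\poly\cdot Y,\qquad
\frac{\eta}{nw_n}\le Y^{-1/2}\le2\Lambda_B\epsilon^{1/8}.
\end{equation}

\emph{Step 2: biases and scales.} The leaf tables are carried by the first $n$ learners with a weak bias. The other tables are carried by all learners beyond the first $n_0$. Precisely, set
\begin{align*}
&\text{for leaves }j:&&\beta_j:=\beta:=\max\Big\{\sqrt{8N_0^5/n},\;\frac{N_1\eta}{nw_n}\Big\},&&c_{m,j}:=\frac{\mathbf 1\{m\le n\}}{n\beta};\\
&\text{for other }0\le j\le J:&&\beta_j:=\frac1{16N_0},&&c_{m,j}:=\frac{w_m\mathbf 1\{m>n_0\}}{\beta_j\bar w}.
\end{align*}
By $n>n_0$, $w_m\le1/m$, \eqref{eq.Y} and $\epsilon\le1/\Xi$, every $j$ satisfies
\begin{equation}\label{eq.c}
\beta_j\le\frac1{16q},\qquad\sum_mc_{m,j}\beta_j=1,\qquad\sum_mc_{m,j}^2\le\frac1{8N_0^5}.
\end{equation}
Let $\vartheta:=\max\{32N_0,1/(n\beta w_n)\}$. Then $c_{m,j}/w_m\le\vartheta$ for leaves, and $c_{m,j}/w_m\le32N_0$ for other $j$.

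Put $r:=(N_1\vartheta\eta)^{1/p}$. The second term in the definition of $\beta$, together with $\epsilon\le1/\Xi$, gives $\eta\le r\le1$. Using $\beta\ge n^{-1/2}$ and $\eta\le h_n^{-1/2}$, we also have
\begin{equation}\label{eq.rb}
r\le\poly\cdot\min\{1,h_n^{-1/(2p)}\},\qquad\beta^2\le\frac{\poly}{n\min\{1,h_n\}}.
\end{equation}
Let $H$ be the largest integer with $2^H\le1/(600N_0^3\eta r)$. Then $2\le H\le\log_2(1/\epsilon)$, and $d_0=\cO(\Lambda_B^2)\le d$. The policy will ignore the last $d-d_0$ coordinates of $\bt$.

\emph{Step 3: the MDPs.} For an array $X$ of signs, let $c_mX$ be $X$ with table $j$ multiplied by $c_{m,j}$. Define
\[
f_{m,X}(\bt):=2N_0\eta r\,\big(F_0-W[c_mX]/w_m\big)(\bt/r).
\]
By Lemma \ref{lem.land}(b),
\[
|f_{m,X}|\le2N_0^2\eta r\,(33N_02^H+\vartheta)\le\frac{66}{600}+\frac{2N_0^2}{N_1}\le\frac14.
\]
For $1\le i\le p+1$, the absolute values of the entries of $\nabla^if_{m,X}$ sum to at most $4N_0^2\eta\vartheta r^{-p}=G^3/4\le G^i/4$.

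Take as states all pairs $(m,X)$, and make every state absorbing. Let
\[
\mathcal A:=\{0,1\},\qquad\ell_m(s,a):=\bar\ell_m\,a,\qquad\pi\big(1\mid(m,X);\bt\big):=\tfrac12+f_{m,X}(\bt).
\]
All of this is public. We have $\pi\ge1/4$, and the entrywise $\ell_1$ norm dominates the trace norm. So the assumptions of order $p$ hold pointwise, as do the bounds on $\log\pi$ in the theorem. The private input of learner $m$ is its initial state $(m,X_m)$. By \eqref{eq.units}, $\cL_m=w_m(\frac12+f_{m,X_m})$. With $\bar X:=\sum_mc_mX_m$, linearity of $W$ gives
\begin{equation}\label{eq.Lhard}
\cL(\bt)=\tfrac12+2N_0\eta r\,\big(F_0-W[\bar X]\big)(\bt/r).
\end{equation}

\emph{Step 4: the reduction.} Draw $z$ and $X_1,\dots,X_M$ as in Lemma \ref{lem.info}. By \eqref{eq.c}, $\E[\bar X\mid z]=a^z$. By Hoeffding's inequality, each entry of $\bar X$ deviates from its mean by more than $1/(2N_0^2)$ with probability at most $2e^{-N_0}$. Thus $\|\bar X-a^z\|_\infty\le1/(2N_0^2)$ with probability at least $0.98$. On this event, \eqref{eq.Lhard} and Lemma \ref{lem.land}(b) show that every $\epsilon$-stationary $\bt$ satisfies
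\[
\|\nabla(F_0-W[a^z])(\bt/r)\|\le\frac1{2N_0}+\frac{N_0}{2N_0^2}=\frac1{N_0}.
\]
By Lemma \ref{lem.land}(c), $\mathrm{dec}(\bt/r)=z_J$.

Let $u_j:=\lfloor(16q\beta)^{-2}\rfloor\ge1$ for the $2^H$ leaves, let $u_j:=0$ otherwise, and let $U:=\sum_ju_j$. Then $U\le M/\epsilon$ and $J\le2/\epsilon$. For large $C_1$, the bound in Lemma \ref{lem.info} is therefore at most $1/4$.

Suppose that a protocol succeeds with probability at least $2/3$ on every instance and makes fewer than $U/6$ uploads in expectation on every instance. Halt it at its $U$th upload, if there is one. By Markov's inequality it still succeeds with probability at least $1/2$. Applying $\mathrm{dec}$ to its output divided by $r$ then yields $z_J$ with probability at least $0.48$. This contradicts Lemma \ref{lem.info}.

Hence some instance requires $U/6$ uploads in expectation. By \eqref{eq.rb} and \eqref{eq.Y},
\[
\frac U6\ge\frac1{\poly\cdot\eta r\beta^2}\ge\frac{n\min\{h_n,h_n^{1/(2p)}\}}{\poly\cdot\eta}\ge\frac{\UU_p(\epsilon)}{\poly}.
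\]
Taking $C$ large enough completes the proof.

\end{document}
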